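\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}

\title{An Asymptotically Tight Revenue Guarantee for Repeated Sales with Heterogeneous Buyer Sophistication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller without commitment power repeatedly posts prices to one buyer, who has a fixed, bounded private value and may be either forward-looking or myopic. The horizon is infinite and the discount factor is $\delta$. Patel, Pountourakis, and Taggart study the threshold equilibria with two properties, naive-justified prices and revenue above baseline. They guarantee the seller roughly one round of monopoly revenue, however rare myopic buyers are.

We strengthen this guarantee under the same two properties, and without the restriction to threshold strategies. If the value distribution $F$ has no atom at zero and its support is an interval $[0,H]$, our bound on total discounted revenue tends to
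\[
\Lambda(F)=\int_0^\infty \ln\frac{1}{F(v)}\,dv
\]
as $\delta\to1$. The same holds for sufficiently fine discretizations of $F$. This quantity is at least the buyer's expected value, and it can exceed the earlier guarantee by an arbitrarily large factor.

The limit cannot be improved. We construct threshold equilibria with both properties whose revenue tends to $\Lambda(F)$, on discrete instances that converge to $F$ and in which myopia is rare and correlated with value. In particular, the two properties do not imply an approximation to the commitment revenue that is independent of $\delta$.
\end{abstract}

\section{Introduction}

A seller who remembers past purchases can use them to set future prices. A buyer who understands this has a reason to turn down offers that he would otherwise take. When the seller cannot commit and the relationship is long, these refusals can eliminate her revenue: there is an equilibrium in which she charges the lowest possible value forever and learns nothing \cite{DPS,ILPT}.

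Patel, Pountourakis, and Taggart \cite{PPT} observed that this prediction is fragile. In their model the buyer may be \emph{naive}, meaning that he buys whenever his value is at least the current price. Otherwise he is \emph{sophisticated} and plans ahead. Their main long-horizon theorem bounds the seller's revenue from below in every threshold equilibrium with two properties. First, prices stay within the range of values that a naive buyer could still have. Second, the seller always expects at least what she would get from selling forever at the bottom of that range. The bound does not depend on how likely the buyer is to be naive.

That bound is at most $\delta R^*$, where $R^*$ is the monopoly revenue of a single round. A seller with commitment can earn $R^*/(1-\delta)$. For patient players this leaves a wide gap, and it has not been known where in the gap the true guarantee lies. This paper answers the question in the limit $\delta\to1$, including the constant.

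\subsection{Model and Contributions}

We use the infinite-horizon model of \cite{PPT} with bounded values, and we call its two properties A and B. Section~\ref{sec:prelim} gives the definitions. Value and sophistication may be correlated, and $F$ denotes the unconditional distribution of the value.

\paragraph{Results: Revenue Guarantee.}
Theorem~\ref{thm:finite} gives a lower bound for every discount factor and every equilibrium with Properties A and B, threshold or not. Suppose that $F$ is continuous with support $[0,H]$, and take any $H=v_0>v_1>\dots>v_K>0$. Up to an explicit error term, the seller earns at least
\[
\sum_{k=1}^K\delta^{2k-1}\,v_k\Pr[v> v_k\mid v\le v_{k-1}].
\]
The error is zero for $K=1$, which is the bound of \cite{PPT}. For any fixed $v_1,\dots,v_K$, it vanishes as naive buyers become rare, and also as $\delta\to1$.

The probabilities in this sum are conditional, and they are not multiplied by the probability of the conditioning event. This is why the bound tends to $\Lambda(F)$ as $\delta\to1$ and the partition is refined (Theorem~\ref{thm:limit}). Since $\ln(1/F)\ge 1-F$, we have
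\[
\Lambda(F)\ \ge\ \mathbb E[v]\ \ge\ R^*.
\]
For uniform values on $[0,1]$, the limiting guarantee rises from $1/4$ to $1$. For $F(v)=v^m$ on $[0,1]$, it rises from less than $1$ to $m$.

\paragraph{Results: Matching Equilibria.}
Let $F$ have a density on $[0,1]$ that is bounded above and away from zero. For $\delta$ near $1$, we give a discrete instance close to $F$ in which naive buyers are rare and have their own value distribution. In this instance, pure threshold equilibria with Properties A and B approximately attain every revenue between $\Lambda(F)$ and $R^*/(1-\delta)$ (Theorem~\ref{thm:eq}). By approximation, the constant in Theorem~\ref{thm:limit} is optimal for every bounded $F$ with no atom at zero (Corollary~\ref{cor:tight}). The factor $1-\delta$ in the approximation ratio of \cite{PPT} is therefore unavoidable.

\subsection{Related Work}

The study of repeated sales without commitment goes back to Hart and Tirole \cite{HT} and Schmidt \cite{Sch}. Devanur, Peres, and Sivan \cite{DPS} give the no-learning equilibrium for the infinite horizon, and Immorlica et al.\ \cite{ILPT} select it by refinements. The closest work is \cite{PPT}. We take from it the model, the two properties, and the deviation in which the seller posts two nearly equal prices in succession. That paper also constructs an equilibrium with both properties for a three-point distribution and $\delta=2/3$.

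Our lower bound applies their deviation recursively. A floor on the seller's continuation revenue limits what the buyer gains by refusing, and this supports a higher floor. Arguments of this kind are classical in bargaining \cite{SS,FLT}. Whitmeyer \cite{Whi} recently used one to bound rejection probabilities for a seller of many durable goods.

Our construction draws on the literature on durable goods \cite{Coase,GSW}. Ausubel and Deneckere \cite{AD} sustain slowly falling prices by threatening the seller with a low-revenue continuation, and we borrow this idea. Here the threat must itself have asymptotically minimal revenue, and it must remain credible when the seller can raise her price after a sale. The off-path belief that we use to punish the buyer comes from \cite{DPS}.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Game Description.}
The buyer privately knows his value $v\ge0$ and his sophistication $\theta\in\{S,N\}$, and $\mu=\Pr[\theta=S]<1$. The two conditional value distributions have a common compact support $V$, with $H=\max V$. The \emph{grid size} $\Delta$ is the supremum of the lengths of open subintervals of $[0,H]$ that miss $V$. Thus $\Delta=0$ when $V=[0,H]$. We write $R^*=\max_p p\Pr[v\ge p]$.

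In each round $i=1,2,\dots$ the seller posts a price $p_i\ge0$. If the buyer accepts, he receives $\delta^{i-1}(v-p_i)$ and she receives $\delta^{i-1}p_i$, where $\delta\in(0,1)$. A naive buyer accepts exactly when $v\ge p_i$. The seller's expected total discounted revenue is $\Rev$.

\paragraph{Equilibrium.}
In a perfect Bayesian equilibrium (PBE), the seller and every sophisticated type best respond after every history. The seller's own choice of price does not change her beliefs. She updates by Bayes' rule after any response that has positive probability given the price, and her beliefs are unrestricted after other responses. In a \emph{threshold} PBE, each offer is accepted by exactly the sophisticated types at or above some cutoff.

\paragraph{The Two Properties.}
At a history where the buyer is naive with positive probability, let $\ell^N$ and $h^N$ be the endpoints of the support of the naive values. The following are required at every such history.
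\begin{description}
\item[Property A (naive-justified prices).] The equilibrium price lies in $[\ell^N,h^N]$.
\item[Property B (revenue above baseline).] The seller's continuation revenue is at least $\ell^N/(1-\delta)$.
\end{description}
One boundary case needs a convention. If the price equals $h^N$ and is accepted, the upper bound $h^N$ stays in force while the buyer keeps accepting. This is automatic when $h^N$ is an atom of the naive values, and for atomless values the proof in \cite{PPT} uses Property A in the same way. Hence
\begin{equation}\label{eq:cap}
\text{a buyer who accepts every offer from such a history on never pays more than $h^N$ in a round.}
\end{equation}
Our lower bounds use Property A only through (\ref{eq:cap}).

\paragraph{Normalization.}
Let $\alpha=1-\delta$. Except for $\Rev$, all payoffs below are multiplied by $\alpha$, so that selling at price $p$ forever is worth $p$. A strategy for the buyer gives a normalized expected quantity $X\in[0,1]$, a payment $P$, and utility $vX-P$. Its \emph{cost} to type $v$ is $v$ minus this utility, which equals $P+v(1-X)$.

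We use the standard fact \cite{Mye} that payments under best responses are monotone in the value. Indeed, if $v<u$, the two incentive constraints give $X(u)\ge X(v)$, and then $P(u)-P(v)\ge v(X(u)-X(v))\ge0$.

\section{Warmup: Linear Demand}

This section is informal and is not used in the proofs. Let $v\sim U[0,1]$, let $\delta$ be close to $1$, and neglect the revenue from naive buyers.

Suppose the seller posts a price just above $p$ and, if it is rejected, a price just below $p$. A buyer who accepts the second offer secures a price of about $p$ forever, by Property A. A buyer who rejects it loses $\alpha v$ at once. If we assume only that later prices are nonnegative, the price $p=\alpha t$ sells to all types above $t$. By Property B, this gives $\Rev\ge t(1-t)$, which is $1/4$ at best. This is the argument of \cite{PPT}.

However, later prices cannot all be zero. If the types in $[0,t]$ reject, the seller can use the same deviation against them. Their average payment is therefore at least $\alpha t/4$, and type $t$ pays at least the average. Rejection thus costs him at least $\alpha t+\alpha t/4$, and the seller can charge this higher price at the same threshold. In general, a guarantee of $c$ improves to
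\[
\max_t\ \big[(1+c)t(1-t)+ct^2\big]=\frac{(1+c)^2}{4}.
\]
Starting from $c=0$ gives $1/4$, then $25/64$, and in the limit $1=\int_0^1\ln(1/v)\,dv$.

\section{Revenue Guarantee: General Analysis}

Fix a PBE with Properties A and B. Both players may randomize. Section~\ref{sec:floor} makes one step of the warmup precise, and Section~\ref{sec:main} iterates it.

\subsection{Revenue Floors}\label{sec:floor}

For a history $h$, let $M(h)$ be the prior probability that the buyer makes the decisions in $h$ when offered the prices in $h$. Let $W(h)$ be $M(h)$ times the seller's normalized continuation revenue. At the empty history, $M=1$ and $W=\alpha\Rev$.

\begin{definition}
Let $q\ge0$, and let $L(M)=\delta qM-d$ for some $d\ge0$. The pair $(q,L)$ is a \emph{floor} if $W(h)\ge L(M(h))$ at every history $h$ in which all prices exceeded $q$ and were rejected. This includes the empty history.
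\end{definition}

The pair $(0,0)$ is a floor. The next lemma builds a new floor from an old one. Naive buyers can pay more than sophisticated ones, and we account for this with the quantity $n(p)=\mathbb E[v\cdot\mathbb I(\theta=N,\ v<p)]$.

\begin{lemma}\label{lem:step}
Let $(q,L)$ be a floor, and let $x\in(0,1]$ and $w\ge0$ satisfy $\Pr[v<w]\le x$. Suppose that $p\in V$ and
\begin{equation}\label{eq:step}
q<p<\alpha w+\delta\,\frac{(L(x)-n(p))^+}{x}.
\end{equation}
Then $(p,\tilde L)$ is a floor, where $\tilde L(M)=\delta p(M-x)+\delta^2L(x)$.
\end{lemma}

\begin{proof}
Since $L(x)\le\delta qx<px$, the function $\tilde L$ has the required form, and (\ref{eq:step}) implies $p<w$. Let $h$ be a history in which all prices exceeded $p$ and were rejected. Take $\epsilon>0$ so small that $p-\epsilon>q$, that $p+\epsilon$ is below every price in $h$, and that $p+\epsilon$ is below the right side of (\ref{eq:step}). Because $p\in V$, a positive mass of naive types in $(p-\epsilon,p+\epsilon)$ remains at $h$.

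Consider the following deviation. If a positive mass of naive types with $v\ge p+\epsilon$ remains, the seller first posts $p+\epsilon$. If that offer is skipped or rejected, she posts $p-\epsilon$. After an acceptance, or after the offer $p-\epsilon$, she returns to her equilibrium strategy. Let $h'$ be the history in which these offers are rejected, and write $M=M(h)$ and $M'=M(h')$.

Either acceptance leaves naive types with positive probability, all with value at least $p-\epsilon$. Property B and the seller's sequential rationality give
\begin{equation}\label{eq:dev}
W(h)\ \ge\ \delta(p-\epsilon)(M-M')+\delta^2W(h')\ \ge\ \delta(p-\epsilon)(M-M')+\delta^2L(M').
\end{equation}

We claim that $M'\le x$. Suppose not. Then a positive mass of types with value at least $w$ remains at $h'$. They are sophisticated, since $w>p$. Let $u$ be one of them, and let $P(u)$ be his payment from $h'$ on. By (\ref{eq:cap}), accepting $p-\epsilon$ and all later offers would have given him at least $u-p-\epsilon$. Rejecting was a best response and gave him at most $\delta(u-P(u))$. Hence
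\[
0\le P(u)\le z,\qquad\text{where } z=\frac{p+\epsilon-\alpha w}{\delta}.
\]
By monotonicity of payments, every sophisticated type remaining at $h'$ pays at most $z$. Every remaining naive type has value below $p$ and pays at most his value. Therefore
\[
L(M')\le W(h')\le zM'+n(p).
\]
The function $m\mapsto(L(m)-n(p))/m=\delta q-(d+n(p))/m$ is nondecreasing. Since $M'>x$ and $z\ge0$, we get $z\ge(L(x)-n(p))^+/x$. This contradicts the choice of $\epsilon$ and proves the claim.

The right side of (\ref{eq:dev}) is decreasing in $M'$, because $p-\epsilon>q$. We may therefore replace $M'$ by $x$. Letting $\epsilon\to0$ gives $W(h)\ge\tilde L(M)$. \qed
\end{proof}

Applying Lemma~\ref{lem:step} once to the floor $(0,0)$, with $x=\Pr[v<w]$ and $w\downarrow p/\alpha$, gives
\[
\Rev\ \ge\ \max_{p\in V}\ \tfrac{\delta}{1-\delta}\,p\,\big(1-F(\tfrac{p}{1-\delta})\big).
\]
This is the theorem of \cite{PPT}, now without the threshold assumption.

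\subsection{Main Results}\label{sec:main}

Applying the lemma $K$ times gives our bound for a fixed discount factor.

\begin{theorem}\label{thm:finite}
Let $1=x_0>x_1>\dots>x_K>0$, and let $v_1,\dots,v_K\in[0,H]$ satisfy $\Pr[v<v_k]\le x_k$. In every PBE with Properties A and B,
\[
\Rev\ \ge\ \sum_{k=1}^K\delta^{2k-1}v_k\Big(1-\frac{x_k}{x_{k-1}}\Big)\ -\ \frac{\delta K\Delta}{1-\delta}\ -\ \eta KH\Big(\frac1{x_{K-1}}-1\Big),
\]
where $\eta=\Pr[\theta=N,\ 0<v<(1-\delta)KH]$.
\end{theorem}

\begin{proof}
Let $n=n(\alpha KH)$, so that $n\le\alpha KH\eta$, and fix $\epsilon>0$. We construct floors $(q_k,L_k)$ for $k=K,K-1,\dots,0$, starting from $(q_K,L_K)=(0,0)$. They will satisfy $q_k\le\min\{H,(K-k)\alpha H\}$ and $\phi_k\ge0$, where $\phi_k=L_k(x_k)/x_k$.

Given $(q_k,L_k)$ with $k\ge1$, let
\[
z_k=\alpha v_k+\delta(\phi_k-n/x_k)^+.
\]
Since $\phi_k\le q_k$, we have $z_k\le\min\{H,(K-k+1)\alpha H\}$. There are two cases.
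\begin{itemize}
\item If $q_k<z_k-\Delta-\epsilon$, the interval $(z_k-\Delta-\epsilon,z_k)$ contains a point $p\in V$, and $n(p)\le n$. Let $(q_{k-1},L_{k-1})$ be the floor given by Lemma~\ref{lem:step} with $x=x_k$ and $w=v_k$.
\item Otherwise, let $(q_{k-1},L_{k-1})=(q_k,L_k)$.
\end{itemize}
In both cases $q_{k-1}\ge z_k-\Delta-\epsilon$ and
\[
L_{k-1}(x_{k-1})\ \ge\ \delta q_{k-1}(x_{k-1}-x_k)+\delta^2L_k(x_k)\ \ge\ 0.
\]
Divide by $x_{k-1}$ and write $r_k=x_k/x_{k-1}$. This gives
\begin{align*}
\phi_{k-1}&\ge\delta(1-r_k)\big(\alpha v_k+\delta\phi_k-n/x_k-\Delta-\epsilon\big)+\delta^2r_k\phi_k\\
&=\delta^2\phi_k+\delta(1-r_k)\big(\alpha v_k-n/x_k-\Delta-\epsilon\big).
\end{align*}
For $k=K$ the term $n/x_k$ can be omitted, since $z_K=\alpha v_K$. Now unroll the recursion, using $(1-r_k)/x_k=1/x_k-1/x_{k-1}$:
\[
\alpha\Rev\ \ge\ \phi_0\ \ge\ \alpha\sum_{k=1}^K\delta^{2k-1}v_k(1-r_k)-\delta K(\Delta+\epsilon)-n\Big(\frac1{x_{K-1}}-1\Big).
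\]
Letting $\epsilon\to0$ proves the theorem. \qed
\end{proof}

Two examples show the gain at a fixed $\delta$ as $\mu\to1$. In both, the support is an interval $[0,H]$, we take $x_k=r^k$, and we let $K$ grow after the other limits in the instance are taken.
\begin{itemize}
\item For uniform values, take $v_k=r^k$ and $r=1/(1+\sqrt{1-\delta^2})$. The bound tends to $\delta/(1+\sqrt{1-\delta^2})^2$, compared with $\delta/4$ in \cite{PPT}.
\item If values concentrate at a point $w>0$, take every $v_k$ just below $w$ and take $r$ small. The bound tends to a fraction $\delta/(1+\delta)$ of the commitment revenue $w/(1-\delta)$. The earlier bound gives the fraction $\delta(1-\delta)$.
\end{itemize}

We next let $\delta\to1$. Call a sequence of instances \emph{admissible for $F$} if their values lie in a common bounded interval, $\delta_j\to1$, $\Delta_j=o(1-\delta_j)$, and their value distributions $F_j$ converge weakly to $F$. The probabilities $\mu_j<1$ and the correlation between value and sophistication are arbitrary. If $F$ has support $[0,H]$, one may take $F_j=F$ throughout.

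\begin{theorem}\label{thm:limit}
Suppose $F(0)=0$. Along every sequence of instances admissible for $F$, and for any choice of PBE with Properties A and B in each,
\[
\liminf_{j\to\infty}\Rev_j\ \ge\ \Lambda(F)=\int_0^\infty\ln\frac1{F(v)}\,dv.
\]
\end{theorem}

\begin{proof}
Let $Q(x)=\inf\{v:F(v)\ge x\}$, which is positive for $x>0$. Fix $1=x_0>\dots>x_K>0$ and $0\le v_k<Q(x_k)$. Then $F(v_k)<x_k$, so $F_j(v_k)<x_k$ for large $j$, and Theorem~\ref{thm:finite} applies. Its first error term vanishes because $\Delta_j=o(1-\delta_j)$. Its second vanishes because $\limsup_j\eta_j\le F(y)$ for every $y>0$, and $F(0)=0$. Letting $j\to\infty$ and then $v_k\uparrow Q(x_k)$ gives
\[
\liminf_j\Rev_j\ \ge\ \sum_{k=1}^K Q(x_k)\,\frac{x_{k-1}-x_k}{x_{k-1}}.
\]
Refine the partition and then let $x_K\to0$. Since $Q$ is monotone, the right side tends to $\int_0^1Q(x)\,dx/x$. Finally, $v<Q(x)$ if and only if $F(v)<x$, so
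\[
\int_0^1\frac{Q(x)}{x}\,dx=\int_0^\infty\!\!\int_{F(v)}^1\frac{dx}{x}\,dv=\Lambda(F).
\]
This proves the theorem. \qed
\end{proof}

\section{Matching Equilibria}

We now show that Theorem~\ref{thm:limit} is tight. Until Corollary~\ref{cor:tight}, $F$ has a density $f$ on $[0,1]$ with $1/C\le f\le C$, and $R^*$ is its monopoly revenue. Set
\[
\rho=1-\alpha^{3/2},\qquad \zeta=\alpha^3,\qquad \kappa=\frac{1-\delta\rho}{\alpha}=1+\delta\sqrt\alpha .
\]
The \emph{grid} is $\{\rho^j:j\ge0\}$. In the instance $I(F,\delta)$, the buyer is naive with probability $\zeta$. A naive buyer has value $\rho^j$ with probability $(1-\zeta)\zeta^j$. A sophisticated buyer's value is drawn from $F$ and rounded up to the grid. Both supports consist of the grid and $0$, and $\Delta=\alpha^{3/2}$. These instances are therefore admissible for $F$ as $\delta\to1$.

\begin{theorem}\label{thm:eq}
Let $F$ have a density on $[0,1]$ that is bounded above and away from zero, and let $\epsilon\in(0,1)$. For all $\delta$ sufficiently close to $1$ and every $r$ with
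\[
(1+\epsilon)\Lambda(F)\ \le\ r\ \le\ (1-\epsilon)\frac{R^*}{1-\delta},
\]
the instance $I(F,\delta)$ has a pure threshold PBE with Properties A and B and with $\Rev\in[\delta r,r]$.
\end{theorem}

On the equilibrium path, the seller gives the item away for a while and then lowers her price slowly until it is accepted. If she tries to charge early, a buyer who accepts faces a high price forever, and a buyer who rejects is offered a new schedule. The main work is to choose this new schedule so that the attempt does not pay.

Throughout the proof, $g=1+\epsilon/2$ and $\alpha$ is sufficiently small in terms of $C$ and $g$. Asymptotic notation refers to $\alpha\to0$ and is uniform over histories.

\subsection{Equilibrium Description}

As long as some naive type is consistent with the history, let $a$ and $b$ be the bottom and the top of the naive support. The top $b$ is a grid point. The history is \emph{open} if no positive price has been accepted, in which case $a=0$. Otherwise it is \emph{closed}, and $a$ is a grid point.

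A \emph{breach} is the acceptance of a price above $b$, or the rejection of a price at most $a$. After a breach, the seller believes forever that the buyer is sophisticated with value $1$, she always posts $1$, and the buyer accepts any price up to his value. This continuation is sequentially rational and gives every type utility zero.

At a closed history the seller posts $b$. At an open history she follows a \emph{plan} $(T,y)$, where $T\ge0$ is an integer and $y\le b$ is a grid point. She posts $0$ for $T$ rounds and then posts $y$. If $y$ is rejected, the top becomes $\rho y$ and her plan becomes $(0,\rho y)$. We call the plan $(0,b)$ the \emph{descent}, since it posts the current top in every round.

The seller's deviations at open histories are treated as follows. If she deviates to $0$ or to a price above $b$, her plan is postponed by one round. If she deviates to $p\in(0,b]$ and it is rejected, she \emph{resets} to a new plan, specified in Lemma~\ref{lem:reset} below.

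Before any breach, a sophisticated buyer rejects all prices above $b$. To other prices he best responds, expecting no further deviation by the seller and breaking ties in favor of accepting.

\subsection{Buyer Incentives}

The following lemma holds whichever plans are chosen at resets. It is proved in Appendix~\ref{app:buyer}.

\begin{lemma}\label{lem:buyer}
Before any breach, the following hold for sophisticated buyers.
\begin{enumerate}
\item[(i)] The strategy above is optimal and is a threshold strategy. Types below the price reject it. A price $p\le a$ is accepted by all types $v\ge p$.
\item[(ii)] At a closed history or in a descent, every type $v\ge\kappa b$ accepts $b$ forever. In a descent, all other types reject $b$.
\item[(iii)] If type $v$ accepts a price $p>0$ at an open history, then either $v\ge\kappa b$, or $p>\rho b$ and $v\ge b$. He then accepts $b$ forever, so his cost and his payment both equal $\alpha p+\delta b$.
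\end{enumerate}
\end{lemma}

The lemma determines the seller's beliefs. At an open history, the remaining buyers are the naive types up to $b$ and the sophisticated types up to some grid point $t\ge b$. We call $(b,t)$ the \emph{state}. At a closed history, every remaining sophisticated type satisfies
\begin{equation}\label{eq:closed}
v\ge\kappa b\qquad\text{or}\qquad a=b\le v.
\end{equation}
This holds on entry by (iii), and it persists because $[a,b]$ can only shrink. In particular, a breach has probability zero after every price, so the beliefs that we assigned to breaches are permitted.

\subsection{Seller Incentives}

Accepted prices are at most $1$, and the seller's beliefs follow Bayes' rule along any sequence of her own deviations. It therefore suffices to rule out one-shot deviations.

\paragraph{Closed Histories.}
By (\ref{eq:closed}) and Lemma~\ref{lem:buyer}, all remaining sophisticated types pay $b$. A naive buyer has value $b$ with conditional probability at least $1-\zeta$. Posting $b$ thus earns at least $(1-\zeta)b$, and it earns exactly $b$ if $a=b$. There are three kinds of deviation.
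\begin{itemize}
\item A price above $b$ only wastes a round.
\item A price $p\le\rho b$ earns at most $\alpha\rho b+\delta b=(1-\alpha^{5/2})b\le(1-\zeta)b$.
\item At a price in $(\rho b,b)$, each naive type responds as he would to $b$ and then faces the same prices. No sophisticated type pays more than $b$. So no type pays more than before.
\end{itemize}
Posting $b$ is therefore optimal. Property B also holds here, since $(1-\zeta)b\ge\rho b\ge a$ when $a<b$.

\paragraph{Open Histories.}
Divide all prior probabilities by $\mu$, so that the sophisticated types up to a grid point $t$ have mass $F(t)$. The naive types up to $b=\rho^j$ then have mass $\zeta^{j+1}/(1-\zeta)\le2\zeta b$. Let $N(b)$ be the sum of their values weighted by mass, so that $N(b)\le2\alpha^3b^2$. The \emph{value} of a plan at $(b,t)$ is the sum of the remaining types' payments, weighted by mass. Let $D(b,t)$ be the value of the descent.

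Define
\[
\lambda(t)=\int_0^t\ln\frac{F(t)}{F(u)}\,du,\qquad \pi(t)=t+\lambda(t).
\]
Then $\lambda(0)=0$, $\lambda(1)=\Lambda(F)$, and $\lambda'(t)=tf(t)/F(t)\in[C^{-2},C^2]$ almost everywhere. Hence $\lambda$ and $\pi$ are increasing, Lipschitz, and $\Theta(t)$, and $(\lambda F)'=\pi f$. The value to which we aim to hold a deviating seller is
\[
G(b,t)=g\alpha\lambda(t)F(t)+N(b)=g\alpha\int_0^t\pi\,dF+N(b)=\Theta(\alpha t^2).
\]
The first term is $g$ times the guarantee of Theorem~\ref{thm:limit} for the remaining sophisticated types, in the present units. The next lemma compares $G$ with the descent, and is proved in Appendix~\ref{app:descent}.

\begin{lemma}\label{lem:descent}
There is a constant $A_0$ such that in every state,
\[
D(b,t)\ge bF(t)-O(b^2)\qquad\text{and}\qquad b\,\frac{G(b,t)}{D(b,t)}\le A_0\big(\alpha t+\sqrt\alpha\,b\big).
\]
In particular, with $A=4(A_0+1)$, we have $D(b,t)>G(b,t)$ whenever $b\ge A\alpha t$.
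\end{lemma}

Call a plan \emph{safe} at $(b,t)$ if its value is at least $\min\{G(b,t),D(b,t)\}$. The following lemma supplies the resets, and is proved in Appendix~\ref{app:reset}.

\begin{lemma}\label{lem:reset}
Fix a state $(b,t)$ and a price $p\in(0,b]$. Let $b'$ be the largest grid point below $p$, and let $c=\alpha p+\delta b$. There is a plan to follow the rejection of $p$ with the two properties below. Here $t'$ is the highest remaining sophisticated type that rejects $p$ when he expects this plan, and $W$ is the plan's value at $(b',t')$.
\begin{enumerate}
\item[(1)] The plan is safe at $(b',t')$, and $\delta W\le G(b',t')$.
\item[(2)] Either $t'=t$ or $c\le g\alpha\pi(t')$.
\end{enumerate}
\end{lemma}

The new plan depends only on $(b,t,p)$, and the buyer's response depends only on $b$, $p$, and the new plan. The strategies are therefore well defined, by induction on the length of the history.

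\begin{lemma}\label{lem:safe}
If the initial plan is safe, the seller has no profitable deviation at any open history.
\end{lemma}

\begin{proof}
The current plan is safe at every open history. Indeed, a scheduled free round raises the plan's value and leaves the state unchanged, a postponement changes neither, a descent is safe by definition, and a reset is safe by Lemma~\ref{lem:reset}.

A deviation to $0$ or to a price above $b$ only wastes a round. Consider a deviation to $p\in(0,b]$, and let $\Pi$ be its value. It suffices to show that $\Pi\le\min\{G(b,t),D(b,t)\}$. Sophisticated types who accept pay $c$, and naive types who accept pay at most their values. Since $\pi$ is increasing, Lemma~\ref{lem:reset} gives
\begin{align*}
\Pi&\le c\,\big(F(t)-F(t')\big)+N(b)-N(b')+\delta W\\
&\le g\alpha\int_{t'}^t\pi\,dF+N(b)-N(b')+G(b',t')\ =\ G(b,t).
\end{align*}

It remains to treat the case $D(b,t)<G(b,t)$. Then $b<A\alpha t$, by Lemma~\ref{lem:descent}. Since $c>\delta b$, either alternative in (2) now gives $t'=\Omega(b/\alpha)$. Every sophisticated type can secure cost $c$ by accepting all offers. A type $v$ who rejects loses $\alpha v$ in the current round, so his payment is at most $c-\alpha v$. Therefore
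\[
\Pi\ \le\ cF(t)-\alpha\int_0^{t'}v\,dF+N(b)\ \le\ bF(t)-\Omega(b^2/\alpha)\ \le\ D(b,t),
\]
where the last step uses Lemma~\ref{lem:descent}. \qed
\end{proof}

\subsection{Revenue Analysis}

\begin{proof}[of Theorem~\ref{thm:eq}]
By the two preceding subsections, any safe initial plan yields a pure threshold PBE. Property A holds by construction, and the top of the naive support is always an atom. Property B was checked at closed histories, and it is trivial at open ones, where $a=0$.

Let $y$ be the grid point nearest to a monopoly price of $F$, and let $W_0$ be the value of the plan $(0,y)$ at the initial state $(1,1)$. Every sophisticated type $v\ge\kappa\rho y$ pays at least $\delta\rho y$, whether or not he accepts $y$. Hence $W_0\ge R^*-o(1)$.

The plan $(T,y)$ gives $\Rev=\mu\delta^TW_0/\alpha$, which exceeds $r$ at $T=0$. Choose $T$ so that $\Rev\in[\delta r,r]$. The value of this plan is at least $\alpha\delta(1+\epsilon)\Lambda(F)$. This exceeds $G(1,1)=g\alpha\Lambda(F)+O(\alpha^3)$, so the plan is safe. \qed
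\end{proof}

Smoothing removes the assumption on the density.

\begin{corollary}\label{cor:tight}
For every distribution $F$ with bounded support and $F(0)=0$, there are a sequence of instances admissible for $F$, and pure threshold PBE with Properties A and B, such that $\Rev_j\to\Lambda(F)$.
\end{corollary}

\begin{proof}
Rescale so that values lie in $[0,1]$. Let $v\sim F$ and $U\sim U[0,1]$ be independent. Let $F_\epsilon$ be the law of a variable equal to $|v-\epsilon U|$ with probability $1-\epsilon$, and to $U$ otherwise. Its density lies in $[\epsilon,1+2/\epsilon]$, and $F_\epsilon\to F$ weakly as $\epsilon\to0$. Moreover, $F_\epsilon(y)\ge(1-\epsilon)F(y)$ for $y\ge\epsilon$, and $F_\epsilon(y)\ge\epsilon y$ on $[0,1]$. Hence
\[
\Lambda(F_\epsilon)\le\Lambda(F)+\ln\frac1{1-\epsilon}+\int_0^\epsilon\ln\frac1{\epsilon y}\,dy.
\]
Take $\epsilon_j\to0$, and apply Theorem~\ref{thm:eq} to $F_{\epsilon_j}$ with $r=(1+\epsilon_j)\Lambda(F_{\epsilon_j})$ and with $\delta_j\to1$ fast enough. The resulting sequence is admissible for $F$, and $\limsup_j\Rev_j\le\Lambda(F)$. Theorem~\ref{thm:limit} gives the reverse inequality. \qed
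\end{proof}

\subsection{Discussion: What the Two Properties Select}

In $I(F,\delta)$, a seller with commitment earns at least $(R^*-o(1))/(1-\delta)$ from a fixed price. Some equilibria with Properties A and B do asymptotically as well, while the worst ones earn $\Lambda(F)+o(1)$. The two properties thus exclude zero revenue, but they leave a range of outcomes whose endpoints differ by a factor of order $1/(1-\delta)$. A guarantee of a constant fraction of the commitment revenue, uniform in $\delta$ and $\mu$, needs further assumptions.

Our tightness result has three limitations. It concerns the limit $\delta\to1$, and we do not claim that Theorem~\ref{thm:finite} is optimal at a fixed discount factor. The instances are discrete and have value correlated with sophistication. Finally, the equilibria count free rounds, so they are not Markovian. We leave open whether independence or a Markov refinement yields a higher guarantee.

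\appendix

\section{Proof of Lemma~\ref{lem:buyer}}\label{app:buyer}

\paragraph{Part (i).}
If $p>b$, accepting is a breach and gives $\alpha(v-p)$. Rejecting gives at least $\delta(v-b)^+$, so it is optimal.

If $p\le a$, rejecting is a breach and gives $0$. Accepting gives at least $0$ when $v\ge p$. It gives less than $0$ when $v<p$, because all later prices are at least $a$.

Now let $a<p\le b$, so that neither response is a breach. Let $U_+(v)$ and $U_-(v)$ be the best utilities available from accepting and from rejecting. After an acceptance, all prices are at least $p$. After a rejection, the top is below $p$, so $U_-(v)\ge0$ and $U_-(v)>\delta(v-p)$. It follows that all types $v\le p$ reject.

Suppose type $v>p$ accepts, and let $X$ be the quantity under his optimal strategy. Then $X(v-p)\ge U_+(v)\ge U_-(v)\ge\delta(v-p)$, so $X\ge\delta$. Any strategy that begins with a rejection has quantity at most $\delta$. Hence, for $u>v$,
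\[
U_+(u)\ \ge\ U_+(v)+\delta(u-v)\ \ge\ U_-(v)+\delta(u-v)\ \ge\ U_-(u),
\]
and type $u$ accepts as well.

\paragraph{Part (ii).}
When the seller always posts the top, an acceptance freezes the price. The buyer's relevant options are therefore never to buy, or to reject $j$ times and then buy forever at $\rho^jb\ge a$. Option $j$ gives $\delta^j(v-\rho^jb)$. It is at least as good as option $j+1$ exactly when $v\ge\kappa\rho^jb$. So option $0$ is optimal if $v\ge\kappa b$. In a descent, option $1$ is always available, and it is strictly better than option $0$ if $v<\kappa b$.

\paragraph{Part (iii).}
Let $a'$ be the smallest grid point at or above $p$, so that $\rho a'<p$. By (i), an accepting type has $v\ge a'$. If $a'=b$, then $p>\rho b$ and $v\ge b$, and the buyer accepts $b$ forever by (i). If $v\ge\kappa b$, he does so by (ii).

Suppose instead that $a'<b$ and $v<\kappa b$. In the closed history that follows acceptance, option $1$ beats option $0$, and some option has nonnegative utility because $v\ge a'$. Let $j\ge1$ be the smallest optimal option, and let $z=\rho^jb\in[a',v]$. Since option $j$ beats option $j-1$, we have $v<\kappa z/\rho$. This rearranges to
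\[
\alpha(v-z)<\frac{(1-\rho)z}{\rho}\le\frac{z-\rho a'}{\rho}.
\]
Using $\alpha+\delta^2=\delta+\alpha^2$ and $\alpha(1+1/\rho)\le\delta$, we obtain
\begin{align*}
U_+(v)&\le\alpha(v-p)+\delta^2(v-z)\ <\ \alpha(z-\rho a')+(\delta+\alpha^2)(v-z)\\
&\le\delta(v-z)+\alpha(1+1/\rho)(z-\rho a')\ \le\ \delta(v-\rho a').
\end{align*}
Rejecting $p$ lowers the top to $\rho a'$, so $U_-(v)\ge\delta(v-\rho a')$. This contradicts the assumption that $v$ accepts. \qed

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

In a descent, all sophisticated types $v\ge\kappa b$ pay $b$. Hence $D(b,t)\ge b(F(t)-F(\kappa b))$, which gives the first bound.

If $b\le t/2$, the same inequality gives $D(b,t)=\Omega(bt)$. Since $G(b,t)=O(\alpha t^2)$, we get $bG/D=O(\alpha t)$.

If $b>t/2$, consider the sophisticated types in $((1-\sqrt\alpha)b,\,b]$. Their mass is at least $\sqrt\alpha\,b/C$. Each buys at the first $j$ with $\kappa\rho^jb\le v$. Since $\ln(\kappa/(1-\sqrt\alpha))\le3\sqrt\alpha$ and $\ln(1/\rho)\ge\alpha^{3/2}$, this $j$ is at most $\lceil3/\alpha\rceil$. Each such type therefore pays $(\delta\rho)^jb=\Omega(b)$. Thus $D(b,t)=\Omega(\sqrt\alpha\,b^2)$, and $bG/D=O(\sqrt\alpha\,b)$.

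Finally, if $b\ge A\alpha t$, then $A_0(\alpha t+\sqrt\alpha\,b)\le b/4+o(b)<b$, so $G<D$. \qed

\section{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

Note that $\delta b<c\le b$. When $b$ is large, acceptance is so costly that every sophisticated type rejects, and we need only choose the number of free rounds. When $b$ is small, the number of free rounds also moves the threshold. We then choose $T$ to give slightly too much revenue, and lower $y$ to remove the excess.

\subsection*{Case 1: $b\ge A\alpha t$}

Use the plan $(T,b')$, where $T\ge0$ is the largest integer with $\delta^TD(b',t)\ge G(b',t)$, or $T=0$ if there is none. This plan is safe at $(b',t)$, and $\delta^{T+1}D(b',t)<G(b',t)$.

By Lemma~\ref{lem:descent}, a type $v\le t$ who rejects $p$ and accepts all later offers has cost
\[
\alpha v+\delta^{T+1}b'\ \le\ \alpha t+A_0(\alpha t+\sqrt\alpha\,b)\ \le\ b/4+o(b)\ <\ c.
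\]
By Lemma~\ref{lem:buyer}(iii), a type who accepted would have cost $c$. Hence $t'=t$, and both (1) and (2) hold.

\subsection*{Case 2: $b<A\alpha t$}

Let $\beta\in(0,1)$ be a small constant with $\beta gC^2<g-1$. We impose one more upper bound on $\beta$ in Step 3. No constant hidden in $O$, $\Omega$, or $\Theta$ below depends on $\beta$.

\paragraph{Step 1: The Number of Free Rounds.}
Let $\tau(e)=(c-\delta e)/\alpha$. This is the type who is indifferent between cost $c$ now and a rejection followed by cost $e$. By continuity, there is $e^*\in(0,c/\delta)$ such that
\[
e^*=(1+\beta)g\alpha\lambda(s),\qquad\text{where } s=\min\{t,\tau(e^*)\}.
\]
If $s=t$, then $s>b/(A\alpha)$. Otherwise $b/2\le c=\alpha s+\delta e^*\le(1+2gC^2)\alpha s$. In both cases,
\[
8\xi b/\alpha\le s\le b/\alpha,\qquad\text{where } 8\xi=\min\{1/A,\ 1/(2+4gC^2)\}.
\]
In particular, $b=\Theta(\alpha s)$. Let $T\ge0$ be the smallest integer with $\delta^Tb'\le e^*$, and put $e=\delta^Tb'$. We consider the plans $(T,y)$ for grid points $y\in[(1-\xi)b',b']$.

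\paragraph{Step 2: Thresholds and Property (2).}
When the plan reaches the price $y$, a type $v\ge\kappa b'$ has cost $\alpha y+\delta b'$ from accepting and $\alpha v+\delta\rho y$ from rejecting, by Lemma~\ref{lem:buyer}(ii). He accepts exactly when
\[
v\ \ge\ u(y):=y+\delta(b'-\rho y)/\alpha.
\]
The function $u$ is decreasing, and $u(b')=\kappa b'$. Types below $\kappa b'$ reject $y$, by Lemma~\ref{lem:buyer}(ii) if $y=b'$ and by (iii) otherwise. So $u(y)$ is the threshold for the price $y$. Moreover, $u(y)\le2\xi b/\alpha\le s/4$.

For a type $v\ge s/4$, the plan therefore has cost
\[
e_y=\delta^T(\alpha y+\delta b')\in[\delta e,e].
\]
Since $s/4\ge\kappa b$, accepting $p$ costs this type exactly $c$. He thus rejects $p$ exactly when $v<\tau(e_y)$, and $\tau(e_y)\ge\tau(e^*)\ge s$. The interval $[s/4,s)$ contains a grid point, so all types below $s/4$ reject $p$ too, by Lemma~\ref{lem:buyer}(i).

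The highest rejecting type $t_y$ is therefore the largest grid point that is at most $t$ and below $\tau(e_y)$. It satisfies $\rho s\le t_y\le b/\alpha$. If $t_y<t$, then $t_y/\rho\ge\tau(e_y)\ge s$, and so
\[
c=\alpha\tau(e_y)+\delta e_y\ \le\ \alpha t_y/\rho+(1+\beta)g\alpha\lambda(t_y/\rho)\ \le\ g\alpha\pi(t_y).
\]
The last step uses the Lipschitz bound on $\lambda$, the inequality $\beta gC^2<g-1$, and $\rho\to1$. Hence (2) holds for every plan under consideration.

\paragraph{Step 3: Values.}
Let $W_y$ be the value of $(T,y)$ at $(b',t_y)$. Sophisticated types in $[u(y),t_y]$ pay $e_y=(1-o(1))e$. Those in $[\kappa\rho y,u(y))$ pay $\delta^{T+1}\rho y=(1-o(1))\,ey/b'$. All other remaining types, including the naive ones, have total mass $O(b)=o(s)$ and pay at most $e$. Therefore
\[
W_y=e\big[F(t_y)-(1-y/b')F(u(y))+o(s)\big].
\]
Write $t_0=t_{b'}$. As $y$ varies, $\tau(e_y)$ varies by at most $b$, so $t_y=t_0+o(s)$. Define $\Psi(y)=W_y/G(b',t_y)$ and $E=e/(g\alpha\lambda(t_0))$. Then
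\begin{equation}\label{eq:psi}
\Psi(y)=E\cdot\Big[1-\Big(1-\frac y{b'}\Big)\frac{F(u(y))}{F(t_0)}+o(1)\Big].
\end{equation}
Since $e\le e^*$ and $t_0\ge\rho s$, we have $E\le1+\beta+o(1)$.

If $T>0$, then $e>\delta e^*$. This gives $\tau(e)\le\tau(e^*)+b$ and $t_0\le s+b$. Hence $E=1+\beta+o(1)$ and $\Psi(b')>1$.

Consequently, if $\Psi(b')<1$, then $T=0$ and the plan $(T,b')$ is the descent. It is safe and its value is below $G(b',t_0)$, so (1) holds and we are done.

Assume from now on that $\Psi(b')\ge1$. Then $E\ge1-o(1)$, and so $b'\ge e=\Omega(\alpha s)=\Omega(b)$. At the smallest grid point $y\ge(1-\xi)b'$, we have $1-y/b'=\xi-o(1)$ and $u(y)=\Omega(b/\alpha)$, while $t_0\le b/\alpha$. The bracket in (\ref{eq:psi}) is then at most $1-\omega+o(1)$, for a constant $\omega>0$ that does not depend on $\beta$. We require $\beta<\omega$, so that $\Psi(y)<1$ at this point.

It follows that our range contains consecutive grid points $y$ and $\rho y$ with
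\[
\Psi(y)\ \ge\ 1\ >\ \Psi(\rho y).
\]
We choose the plan $(T,y)$. It is safe, because $\Psi(y)\ge1$.

\paragraph{Step 4: One Grid Step Changes Little.}
It remains to show that $\delta\Psi(y)\le1$. Consider replacing $y$ by $\rho y$.

First, $\tau(e_y)$ rises by at most $\alpha^{3/2}b$. The grid spacing near $t_y$ is $O(\alpha^{3/2}s)$, so $0\le t_{\rho y}-t_y=O(\alpha^{3/2}s)$. Hence
\[
G(b',t_{\rho y})\le\big(1+O(\alpha^{3/2})\big)\,G(b',t_y).
\]

Next, we bound the loss in value by considering each group of buyers.
\begin{itemize}
\item The threshold $u$ rises by at most $\sqrt\alpha\,b=O(\alpha^{3/2}s)$. The sophisticated types who accepted $y$ but reject $\rho y$ thus have mass $O(\alpha^{3/2}s)$. Each of them paid at most $b$.
\item A sophisticated type who accepts in both plans pays at least $\rho$ times as much as before.
\item A sophisticated type who rejects in both plans faces a descent that starts one step lower. He either buys at the same time at $\rho$ times the price, or buys one round earlier at the same price.
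\item The naive types paid at most $N(b')=O(\alpha^3b^2)$ in total.
\item The types in $(t_y,t_{\rho y}]$ only add to the value.
\end{itemize}
Since $W_y\ge G(b',t_y)=\Omega(bs)$, these bounds give $W_{\rho y}\ge(1-O(\alpha^{3/2}))W_y$. Therefore
\[
1\ >\ \Psi(\rho y)\ \ge\ \big(1-O(\alpha^{3/2})\big)\Psi(y)\ \ge\ \delta\,\Psi(y),
\]
which completes the proof of (1). \qed

\end{document}
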